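# Doubly Exponential Gaps in the Sum of Squares Bound for a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an integer polynomial of degree $m$ and height $H$ in a fixed number $n\ge2$ of variables. If the infimum of $f$ is finite, its size is bounded by a power of $H$ whose exponent is polynomial in $m$. It is shown that for the sum of squares lower bound, when finite, the worst-case exponent is at least $2^{cm^{n-1}}$ for large $m$. The known upper estimate is $2^{O(m^n\log m)}$. Marshall proved that this bound is finite when the leading form of $f$ is interior to the cone of sums of squares. Under his hypothesis the exponent is polynomial in $m$ if $n=2$, but is at least $2^{cm}$ for every $n\ge3$ and large even $m$. The proof produces integer ternary forms which are interior to the cone and doubly exponentially close to its boundary.

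Write $\Sigma$ for the cone of sums of squares in $\mathbb R[\underline x]=\mathbb R[x_1,\dots,x_n]$, and $\Sigma_{m,n}$ for the cone of forms of degree $m$ in $\Sigma$. A polynomial $f$ of degree $m$ has a leading form $f_m$, an infimum $f_*$ on $\mathbb R^n$, and a lower bound
$$f_{\rm sos}=\sup\{\lambda\in\mathbb R\mid f-\lambda\in\Sigma\}\le f_*.$$
In [9, §5], Marshall asks how well $f_{\rm sos}$ approximates $f_*$. He proves that $f_{\rm sos}\neq-\infty$ if $f_m$ is an interior point of $\Sigma_{m,n}$ [9, Proposition 5.1], and that $\|x\|^m$ and $\sum x_i^m$ are interior points for even $m$ [9, Proposition 5.3]. We ask how far the conclusion $f_{\rm sos}\ne-\infty$ can be strengthened to an estimate.

For $f\in\mathbb Z[\underline x]$, let $H(f)$ be the largest absolute value of a coefficient. The *exponent* of a real function $\Phi$ on a class of such polynomials is the infimum of the $a\geq0$ for which $|\Phi(f)|=O(H(f)^a)$ on the class. We compare three exponents:

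- $E_*(m,n)$, that of $f_*$, for $\deg f\le m$ and $f_*\ne-\infty$;
- $E(m,n)$, that of $f_{\rm sos}$, for $\deg f\le m$ and $f_{\rm sos}\ne-\infty$;
- $E^\circ(m,n)$, that of $f_{\rm sos}$, for $\deg f=m$ and $f_m$ interior to $\Sigma_{m,n}$.

For fixed $n$, quantifier elimination gives $E_*\le m^{O(1)}$, while a theorem of Porkolab and Khachiyan [13] gives only $E^\circ\le E\le 2^{O(m^n\log m)}$. From the same theorem, Magron and Safey El Din deduce that an integer interior point of the cone, with coefficients of $\tau$ bits, has a Gram matrix whose least eigenvalue exceeds $2^{-N}$, where $N\le\tau m^{m^{O(n)}}$ [8, Proposition 4]. Approximate membership in the cone, by contrast, can be tested in polynomial time [6].

General semidefinite programs do have doubly exponential solutions, as Khachiyan's system $\lambda_{j+1}\ge\lambda_j^2$ shows; see [12]. O'Donnell [10], Raghavendra and Weitz [14] and Hakoniemi [7] realized this behaviour in sum of squares proofs. Their examples have constraints and use new variables for each squaring. We know of no earlier example in a fixed number of variables. Repeated squaring drives our examples too, but it has to be encoded in the degree.

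Section 1 records the upper estimates, including $E^\circ(m,2)\le m^{O(1)}$. In Section 2 we prove that $E(m,n)\ge2^{cm^{n-1}}$ for $n\ge2$ and large $m$, where $c=c(n)>0$. In Section 3 we construct interior points of $\Sigma_{m,3}$ which are extremely close to the boundary. They show that the exponential dependence of $N$ on $m$ in [8] cannot be removed. In Section 4 we deduce
$$E^\circ(m,n)\ge(m-1)\bigl(2^{\lfloor m/12\rfloor-1}-1\bigr)\qquad(n\ge3,\ m\ge48\text{ even}).$$

In the proofs, $c$ and $C$ are positive constants which may change from line to line. They may depend on $m$ and $n$, but not on $f$ or on the parameter $t$.

## 1 Upper Estimates

The results of this section are routine consequences of known theorems.

**Proposition 1.1** *For fixed $n$, $E_*(m,n)\le m^{O(1)}$ and $E(m,n)\le2^{O(m^n\log m)}$.*

**Proof** Let $\tau=1+\log_2H(f)$. By [1, Theorem 14.16], the set $\{\lambda\mid\forall x\ f(x)\ge\lambda\}$ is described by sign conditions on integer polynomials in $\lambda$ with coefficients of $\tau m^{O(n)}$ bits. Its endpoint $f_*$ is a root of one of them, so Cauchy's root bound gives the first assertion.

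Consider a feasible system of $M$ linear constraints on a positive semidefinite $N\times N$ matrix, with integer data of $\tau$ bits. By [13, Theorem 3.1], it has a solution $X$ with $\log\|X\|\le\tau N^{O(M)}$. Apply this to the Gram matrix equations for the non-constant coefficients of $f$. Here $M,N=O(m^n)$, and $f(0)-X_{00}\le f_{\rm sos}\le f(0)$. ■

**Proposition 1.2** *If $\deg f=m$ is even and $f_m-\mu\|x\|^m\in\Sigma$ with $\mu>0$, then $|f_{\rm sos}|\le C\,H(f)^m\mu^{1-m}$.*

**Proof** By [9, Propositions 5.1 and 5.3] and convexity, there is $C$ such that $\|x\|^m+ax^\alpha+C\in\Sigma$ whenever $|a|\le1$ and $|\alpha|<m$. Let $N$ be the number of these $\alpha$, and put $R=NH(f)/\mu\ge1$. Then
$$f(Rx)=R^m\bigl(f_m-\mu\|x\|^m\bigr)+\frac{\mu R^m}{N}\sum_\alpha\bigl(\|x\|^m+a_\alpha x^\alpha\bigr)$$
with $|a_\alpha|\le1$. Hence $-C\mu R^m\le f_{\rm sos}\le f(0)$. ■

**Corollary 1.3** $E^\circ(m,2)\le m^{O(1)}$.

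**Proof** Let $\mu>0$ be the minimum of $f_m$ on the unit circle. The binary form $f_m-\mu\|x\|^m$ is non-negative, so it lies in $\Sigma$. Quantifier elimination, used as above, gives $\mu\ge(2H(f))^{-m^{O(1)}}$. ■

## 2 Large Gaps in Two or More Variables

**Theorem 2.1** *Let $n\ge2$, $N\ge4$ and $r=\lfloor N^{n-1}/2\rfloor-1$. There are $f^{(0)},f^{(1)}\in\mathbb Z[\underline x]$ of degree at most $64nN+4$ such that, for all large $t$, the polynomial $f=f^{(0)}+t^2f^{(1)}$ satisfies*
$$-\infty<f_{\rm sos}\le-c\,t^{2^{r+2}}.$$
*Consequently $E(m,n)\ge2^{\lfloor N^{n-1}/2\rfloor}$ whenever $m\ge64nN+4$.*

The following lemma converts the freedom to add a constant into the freedom to add an element of a given linear space. Its way of splitting off a constant square is modelled on an argument of Choi, Dai, Lam and Reznick [4].

**Lemma 2.2** *Let $P,h_1,\dots,h_s$ have degree at most $2k$. Put*
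$$Q=\sum h_j^2,\qquad w=\prod_{j=1}^{3k+1}(x_1-jx_2),\qquad f=w^2P+w^4Q.$$

(i) *If $P+\sum\lambda_jh_j\in\Sigma$ for some $\lambda_j\in\mathbb R$, then $f_{\rm sos}\ne-\infty$.*

(ii) *If $f+\lambda\in\Sigma$ with $\lambda>0$, there is a polynomial $g$ such that $Q-g^2\in\Sigma$ and $P-2\sqrt\lambda\,g\in\Sigma$.*

**Proof** Assertion (i) follows from the identity
$$f+\tfrac14\sum\lambda_j^2=w^2\Bigl(P+\sum\lambda_jh_j\Bigr)+\sum\bigl(w^2h_j-\tfrac12\lambda_j\bigr)^2.$$

For (ii) we use the following observation. Suppose $\sum q_i^2$ is congruent modulo $w$ to a polynomial of degree at most $2l$. Then $q_i=q_i'+wq_i''$ with $\deg q_i'\le l$ and $\deg wq_i''\le\deg q_i$. Indeed, if $\delta=\max\deg q_i>l$, the degree $2\delta$ part of $\sum q_i^2$ is divisible by the form $w$. The degree $\delta$ parts of the $q_i$ then vanish on the real hyperplanes $x_1=jx_2$, so they are divisible by $w$. Subtract them and repeat.

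Taking $l=0$ and making an orthogonal change of the squares, we obtain
$$f+\lambda=(\sqrt\lambda+wq_1)^2+\sum_{i\ge2}(wq_i)^2,\qquad\deg q_i\le\deg w+2k.$$
Reduction modulo $w^2$ shows that $q_1=wg$, with $\deg g\le2k$. Thus
$$P+w^2Q=2\sqrt\lambda\,g+w^2g^2+\sum_{i\ge2}q_i^2.$$
Apply the observation with $l=k$ to the last sum. This gives
$$\Bigl(P-2\sqrt\lambda\,g-\sum q_i'^2\Bigr)-2w\Bigl(\sum q_i'q_i''\Bigr)+w^2\Bigl(Q-g^2-\sum q_i''^2\Bigr)=0.$$
The first two brackets have degree at most $3k<\deg w$. Hence all three vanish. ■

**Proof of Theorem 2.1** We set up an interpolation problem which sums of squares can solve, but only with huge coefficients.

*The grid.* Let $X_1$ be the set of integers in $[0,4nN]$ which are not congruent to $3$ modulo $4$. Let $X_2=\dots=X_n=\{1,\dots,N\}$, and put $\omega_l=\prod_{a\in X_l}(x_l-a)$. Let $V$ be the space of polynomials of degree at most $2|X_l|-2$ in each $x_l$. Their total degree is at most $2k$, where $k=4nN$.

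If $\sigma\in V\cap\Sigma$, then $\sigma=\|q\|^2$ for a vector $q$ of polynomials of degree less than $|X_l|$ in each $x_l$. By Lagrange interpolation, such vectors are exactly the expressions
$$q=\omega_1\cdots\omega_n\sum_{a\in X_1\times\dots\times X_n}\frac{y_a}{(x_1-a_1)\cdots(x_n-a_n)},$$
where the vectors $y_a$ are arbitrary. Each $q(a)$ is a non-zero integer multiple of $y_a$.

On a line $\Lambda$ of the grid parallel to the $x_l$-axis,
$$q=c_\Lambda\omega_l\varphi_\Lambda,\qquad\varphi_\Lambda=\sum_{a\in\Lambda}\frac{y_a}{x_l-a_l},$$
with a constant $c_\Lambda\ne0$. For any $\sigma\in V$, put $\sigma_\Lambda=\sigma|_\Lambda/(c_\Lambda\omega_l)^2$. This equals $\|\varphi_\Lambda\|^2$ when $\sigma=\|q\|^2$.

*Nodes and links.* Choose a path $v_0,\dots,v_{2r+1}$ of distinct points of $\{1,\dots,N\}^{n-1}$, moving by unit coordinate steps. Call $\mathbb R\times\{v_j\}$ *row $j$*. Let $\nu_j$ be the smaller of the coordinate sums of $v_{j-1}$ and $v_j$. Give step $j$ the position $4\nu_j+2$ if $j$ is odd, and the two positions $4\nu_j$ and $4\nu_j+1$ if $j$ is even.

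For each position $a$ of step $j$, call $(a,v_{j-1})$ and $(a,v_j)$ *nodes*, and call the segment joining them a *link*. The line containing this link contains no other node. Indeed, the remaining coordinates of a node with first coordinate $a$ sum to $\lfloor a/4\rfloor$ or $\lfloor a/4\rfloor+1$.

For $1\le i\le r$, use the coordinate $s=x_1-4\nu_{2i}-\frac12$ on rows $2i-1$ and $2i$. Row $2i$ has nodes at $s=\pm\frac12$ and $s=\kappa_i$. Row $2i-1$ has nodes at $s=\pm\frac12$ and $s=\kappa_i'$. Here $\kappa_i,\kappa_i'\in\{-\frac52,\frac32,\frac{11}2\}$. The point $s=-\kappa_i$ has $x_1\equiv3\pmod4$, so it is off the grid.

*The conditions.* Impose the following linear conditions on $\sigma\in V$, with $1\le i\le r$.

(a) $\sigma$ vanishes at every grid point which is not a node.

(b) $\sigma$ vanishes at the midpoint of every link.

(c) $\sigma$ vanishes at $s=-\kappa_i$ on row $2i-1$.

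(d) $(s^2-\frac14)^2(s-\kappa_i)^2\sigma_\Lambda\equiv1\pmod{s^3}$ on row $2i$.

(e) $\sigma_\Lambda=t^2$ at $x_1=4\nu_1+3$ on row $0$.

They have a solution $P=P_0+t^2P_1$, with $P_0,P_1$ rational and zero at all grid points. To obtain it, take one term $\delta_j(x_2,\dots,x_n)\,\omega_1\,g_j(x_1)$ for each even row $j$. Here $\delta_j$ is the Lagrange polynomial of $v_j$, and $g_j$, of degree at most $2$, is chosen to give (d) or (e). This term vanishes on all the other lines of the grid.

Let $h_1,h_2,\dots$ be a rational basis of the solutions in $V$ of the corresponding homogeneous conditions. Define $Q$ and $f$ as in Lemma 2.2.

*Solutions in $\Sigma$.* For $\sigma=\|q\|^2$, condition (a) says that $y_a=0$ except at the nodes. Condition (b) then says that the two ends of each link carry the same vector. Let $Y_i$ be the vector of step $2i+1$. Condition (e) says $\|Y_0\|=t$.

Fix $i$, write $\kappa=\kappa_i$ and $\kappa'=\kappa_i'$, and let $y_\pm$ be the vectors at $s=\pm\frac12$. On row $2i$, the function $\psi=(s^2-\frac14)(s-\kappa)\varphi_\Lambda$ is
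$$\psi=y_-(s-\tfrac12)(s-\kappa)+y_+(s+\tfrac12)(s-\kappa)+Y_i(s^2-\tfrac14)=\alpha+\beta s+\gamma s^2.$$
The triples $(y_-,y_+,Y_i)$ and $(\alpha,\beta,\gamma)$ determine each other, and $\beta=-(\kappa+\frac12)y_--(\kappa-\frac12)y_+$. Conditions (c) and (d) become
$$\beta=\frac{\kappa^2-\frac14}{\kappa+\kappa'}\,Y_{i-1},\qquad\|\alpha\|=1,\qquad\langle\alpha,\beta\rangle=0,\qquad\|\beta\|^2+2\langle\alpha,\gamma\rangle=0.\tag{2.1}$$
These can be solved in $\mathbb R^2$, for $i=1,\dots,r$ in turn: take a unit vector $\alpha\perp\beta$ and $\gamma=-\frac12\|\beta\|^2\alpha$. By Lemma 2.2(i), $f_{\rm sos}\ne-\infty$.

On the other hand, every solution of (2.1) satisfies
$$(\kappa^2-\tfrac14)\langle\alpha,Y_i\rangle=\langle\alpha,\psi(\kappa)\rangle=1-\tfrac12\kappa^2\|\beta\|^2.$$
Thus $\|Y_i\|\ge c_0\|Y_{i-1}\|^2-1$ with an absolute constant $c_0>0$. It follows that $\|Y_r\|\ge ct^{2^r}$ for large $t$.

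Suppose $f+\lambda\in\Sigma$ with $\lambda>0$, and take $g$ as in Lemma 2.2(ii). Since $g^2\le Q$ on $\mathbb R^n$, the polynomial $g$ inherits the degree bounds and vanishing conditions common to the $h_j$. So $\sigma=P-2\sqrt\lambda\,g$ lies in $V\cap\Sigma$ and satisfies (a)–(e). At a node $a$ of the last step,
$$\|Y_r\|^2\le\sigma(a)\le2\sqrt{\lambda Q(a)}.$$
Since $Q$ does not depend on $t$, we get $\lambda\ge ct^{2^{r+2}}$. Finally, multiply $f$ by a fixed positive integer to clear denominators. ■

**Note.** The coefficients need not be long. Since $c_0$ is absolute, an absolute value of $t$ already gives $\|Y_r\|\ge2^{2^r}$. For fixed $n$, Cramer's rule provides $P$ and $h_j$ with coefficients of $N^{O(1)}$ bits. So for large $m$ there is an integer polynomial of degree at most $m$, with coefficients of $m^{O(1)}$ bits, such that
$$|f_*|\le2^{m^{O(1)}}\qquad\text{and}\qquad-\infty<f_{\rm sos}\le-2^{2^{c(n)m^{n-1}}}.$$

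## 3 Interior Points Close to the Boundary

The construction above depends on real zeros. Interior points of $\Sigma_{m,n}$ have none, so a different method is needed.

**Theorem 3.1** *Let $r\ge3$ and $m=2e\ge12r$. There are integer ternary forms $u_0,u_1,w_1,\dots,w_s$ of degree $e$ such that*
$$p_t=(u_0+tu_1)^2+w_1^2+\dots+w_s^2$$
*has the following properties for all large $t$.*

(i) *$p_t$ is an interior point of $\Sigma_{m,3}$.*

(ii) *If $p_t-\epsilon x_3^m\in\Sigma$, then $\epsilon\le Ct^{2-2^r}$.*

(iii) *$p_t\ge ct^{-6}\|x\|^m$ on $\mathbb R^3$.*

We build linear functionals from Cayley–Bacharach relations, as Blekherman does in [2, 3], following Hilbert. The new point is to make the functionals which annihilate the ideal of the summands form a Khachiyan system that is infeasible, but only just.

Set $x_3=1$, and write $P_d$ for the real polynomials of degree at most $d$ in $x,y$. We use the following classical facts; see [5]. Suppose $F$ and $G$ have coprime leading forms. Put $O=\mathbb R[x,y]/(F,G)$ and $d=\deg F+\deg G-3$.

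**(A)** Every element of $(F,G)\cap P_k$ is of the form $aF+bG$ with $aF,bG\in P_k$. The map $P_{d+1}\to O$ is onto.

**(B)** There is a linear functional $\operatorname{res}$ on $O$ such that the pairing $\operatorname{res}(ab)$ is non-degenerate and, for $0\le k\le d$, the images of $P_k$ and $P_{d-k}$ are orthogonal complements.

Both come from the fact that the associated graded ring of $O$ is a complete intersection with socle in degree $d+1$. For a transversal intersection, (B) includes the Cayley–Bacharach theorem: an element of $P_d$ vanishing at all but one of the points vanishes at all of them.

### The configuration

Put $z_i=(i,0)$ for $0\le i\le r+1$. Choose the following products of rational lines.

- Cubics $A_1,\dots,A_r$, where $A_j$ has one line through $z_j$ and one through $z_{j+1}$.
- Cubics $B_1,\dots,B_r$, where $B_j$ has two lines through $z_{j-1}$.
- A product $G$ of $e$ lines, including those of the $A_j$. Exactly three of them pass through each of $z_0,\dots,z_r$, and exactly two through $z_{r+1}$. This requires $4r+5\le e$ lines.
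- Two further lines $\ell_1,\ell_2$.

Give the lines of $G$ slopes of absolute value greater than $1$, and those of the $B_j$ slopes of absolute value less than $1$. Otherwise choose the lines generically. Thus they pass through the $z_i$ only as prescribed and, counting the $x$-axis, no two are parallel and no three meet except at a point $z_i$.

Put
$$h_j=B_1\cdots B_j\,A_{j+1}\cdots A_r\in P_{3r}\quad(0\le j\le r),\qquad Z=\bigcup_{k\le j}\{A_j=B_k=0\}.$$
Every $h_j$ vanishes on $Z$, and $Z$ contains no $z_i$. The orders of vanishing along the $x$-axis are
$$\operatorname{ord}_{z_i}h_j=\begin{cases}0&j=i,\\1&j=i-1,\\2&\text{otherwise,}\end{cases}\quad(i\le r),\qquad\operatorname{ord}_{z_{r+1}}h_j=\begin{cases}0&j=r,\\1&j<r.\end{cases}\tag{3.1}$$

**Lemma 3.2** *If $h\in P_{3r}$ vanishes at all but at most one point of $Z$, then $h$ is a linear combination of $h_0,\dots,h_r$.*

**Proof** We argue by induction on the number of pairs $A_j,B_j$. The case of no pairs is trivial. The curves $A_r$ and $h_r=B_1\cdots B_r$ meet transversally in $9r$ points of $Z$. By Cayley–Bacharach, $h$ vanishes at all of them. By (A), $h=ah_r+A_rh'$ with $a\in\mathbb R$ and $h'\in P_{3r-3}$. At the remaining points of $Z$ we have $h_r=0$ and $A_r\ne0$. So the induction hypothesis applies to $h'$. ■

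**Lemma 3.3** *There is a rational polynomial $F$ of degree $3r+3$, vanishing on $Z$, whose leading form is coprime to that of $G$, and whose common zeros with $G$ are all real. These zeros are transversal except at the $z_i$. The local ideal of $(F,G)$ at $z_i$ is $(y,(x-i)^3)$ for $i\le r$, and $(y,(x-i)^2)$ for $i=r+1$.*

**Proof** On each line of $G$, the polynomial $h_r$ has degree $3r$ and only real zeros. They are simple, except for a double zero at $z_i$ if the line passes through $z_i$ with $i<r$. By the choice of slopes, the sign of $h_r$ near this double zero is the same on all three lines of $G$ through $z_i$.

Put $\tilde h=h_r+\eta\sum_{i<r}\pm h_i$, with $\eta>0$ rational. For $i<r$ we have $\tilde h(z_i)=\pm\eta h_i(z_i)$. Choose the signs so that this value is opposite in sign to $h_r$ on those three lines. For small $\eta$, each double zero splits into two real zeros. So $\tilde h$ has $3r$ simple real zeros on each line of $G$.

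Moreover, $\tilde h$ is non-zero at every $z_i$. For small $\eta$ it is also non-zero at every other crossing of the lines of $y\ell_1\ell_2G$, since $h_r$ is. Take $F=y\ell_1\ell_2\tilde h$. ■

Apply (A) and (B) to $F$ and $G$, so that $d=e+3r$. Let $Y$ be the set of common zeros outside $Z$, and decompose $O=O_Y\times\mathbb R^Z$. Call the points of $Y$ other than the $z_i$ *ordinary*. Since $Z$ consists of rational points, $Y$ and $O_Y$ are defined over $\mathbb Q$.

By (B) and Lemma 3.2, the image of $P_e$ in $O_Y$ is defined by the equations
$$\operatorname{res}(h_jq)=0,\qquad0\le j\le r.\tag{3.2}$$
In the local ring at $z_i$, the functional $\operatorname{res}$ is non-zero on the highest non-zero power of $x-i$. So by (3.1), equation $j$ involves the second $x$-derivative of $q$ at $z_j$, and no other second derivative. Consequently, *the values of $q\in P_e$ on $Y$ and the derivatives $\partial_xq(z_i)$ can be prescribed freely.*

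### The functionals

Let $I$ be the kernel of $P_e\to O_Y$, and let $w_1,\dots,w_s$ be an integer basis of $I$. Suppose $u\in P_e$ has no zero on $Y$. Define functionals on $P_{2e}$ by
$$L_j(g)=\operatorname{res}(h_jg/u),\qquad0\le j\le r,$$
the product being formed in $O_Y$. By (3.2), they vanish on $uP_e$ and on $IP_e$.

**Lemma 3.4** *Every linear functional $L$ on $P_{2e}$ which vanishes on $uP_e$ and $IP_e$ is a linear combination of $L_0,\dots,L_r$.*

**Proof** The space $I$ contains $G$ and $FP_{e-3r-3}$. So by (A) and (B), $L(g)=\operatorname{res}(vg)$ for some $v\in O$.

Fix $\zeta\in Z$. We claim that some $w\in I$ has $w(\zeta)\ne0$. Otherwise evaluation at $\zeta$ would agree on $P_e$ with a functional on $O_Y$. By (B), some $h\in P_{3r}$ would then vanish on $Z\setminus\{\zeta\}$ but not at $\zeta$, contrary to Lemma 3.2.

Let $q\in P_e$ be the product of the $6r-2$ lines of the $A_j$ and $B_j$ which miss $\zeta$. The image of $wq$ in $O$ is non-zero and supported at $\zeta$. Since $L(wq)=0$, we get $v(\zeta)=0$.

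Finally, $L(uP_e)=0$ and (B) show that $vu$ is the image of some $h\in P_{3r}$. This $h$ vanishes on $Z$, so Lemma 3.2 applies. ■

We now compute $L_j$ on squares. For $q\in P_e$, put
$$\xi=q/u\in O_Y,\qquad\alpha_i=\xi(z_i),\qquad\beta_i=\partial_x\xi(z_i).$$
The values $\xi(z)$, $z\in Y$, and the $\beta_i$ are independent linear functions of $q$. Applying (3.2) to $q$ and to $u$ gives
$$L_j(q^2)=\operatorname{res}(h_ju\xi^2)=\operatorname{res}\bigl(h_ju(\xi-\alpha_j)^2\bigr).$$
By (3.1), this has the form
$$L_j(q^2)=a_j\beta_j^2+2b_j(\alpha_{j+1}-\alpha_j)\beta_{j+1}+\sum_{z\in Y\setminus\{z_j\}}c_{j,z}\bigl(\xi(z)-\alpha_j\bigr)^2.\tag{3.3}$$
The coefficients depend on $u$ as follows.

- $a_j$ and $b_j$ are fixed non-zero multiples of $u(z_j)$ and $u(z_{j+1})$, respectively.
- For $z\ne z_j,z_{j+1}$, the coefficient $c_{j,z}$ is a fixed multiple of $u(z)$. The multiplier is non-zero if $z$ is one of the $z_i$.
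- $c_{j,z_{j+1}}$ is a fixed linear combination of $u(z_{j+1})$ and $\partial_xu(z_{j+1})$, in which the derivative has non-zero coefficient.

We choose $u_0$ in three steps, computing these coefficients with $u=u_0$.

1. Prescribe non-zero values at the $z_i$ so that $a_0>0$, $c_{0,z_i}>0$ for $i\ge2$, and $u_0(z_0)\ne u_0(z_1)$.
2. For $j\ge1$, replace $L_j$ by $-L_j$ if necessary, so that $a_j>0$.
3. At each ordinary point $z$, prescribe a non-zero value so that the first non-zero term of $c_{0,z},\dots,c_{r,z}$, if there is one, is positive.

These conditions are open and invariant under positive scaling. So $u_0$ may be taken to have integer coefficients.

Next choose an integer polynomial $u_1\in P_e$ which vanishes at every point of $Y$, with $\partial_xu_1(z_i)\neq0$ exactly when $i=1$. From now on $u=u_0+tu_1$. After a change of sign of $u_1$ if necessary,
$$c_{0,z_1}=\kappa t+O(1)\qquad\text{with }\kappa>0.$$
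Every other coefficient in (3.3) is independent of $t$. So are the functionals $\alpha_i$ and $\beta_{r+1}$.

**Lemma 3.5** *Put $D(q)=\sum_{i=1}^{r+1}(\alpha_i-\alpha_0)^2$.*

(i) *If $L=\sum\lambda_jL_j$ is non-negative on squares, then $L=0$.*

(ii) *For large $t$, there is $L=\sum\lambda_jL_j$ such that*
$$L(q^2)\ge cD(q)-Ct^{-2^r}\beta_{r+1}^2\qquad\text{for all }q\in P_e.$$

**Proof** (i) The quadratic form $L(q^2)$ has no term in $\beta_{r+1}^2$. It is positive semidefinite, so the term $2\lambda_rb_r(\alpha_{r+1}-\alpha_r)\beta_{r+1}$ must vanish. Hence $\lambda_r=0$. There is now no term in $\beta_r^2$, so $\lambda_{r-1}=0$, and so on down to $\lambda_0$.

(ii) Let $M$ be a large constant. Put
$$\lambda_0=1,\qquad\lambda_1=M/t,\qquad\lambda_{j+1}=M\lambda_j^2\quad(1\le j\le r).$$
Then $\lambda_{r+1}=O(t^{-2^r})$, and $\lambda_l/\lambda_j\to0$ as $t\to\infty$ for $l>j$. We estimate the terms of $L=\sum_{j\le r}\lambda_jL_j$, using $(\alpha_i-\alpha_j)^2\le2D$.

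For some constant $\theta>0$ and all large $t$,
$$\sum_{i=1}^{r+1}c_{0,z_i}(\alpha_i-\alpha_0)^2\ge\tfrac12\kappa t(\alpha_1-\alpha_0)^2+3\theta D.$$
The cross terms satisfy
$$\bigl|2b_0(\alpha_1-\alpha_0)\beta_1\bigr|\le\tfrac12\kappa t(\alpha_1-\alpha_0)^2+\frac{2b_0^2}{\kappa t}\beta_1^2,$$
$$\bigl|2\lambda_jb_j(\alpha_{j+1}-\alpha_j)\beta_{j+1}\bigr|\le\frac\theta rD+\frac{2rb_j^2}{\theta}\lambda_j^2\beta_{j+1}^2\qquad(1\le j\le r).$$
For $M$ large enough, the resulting multiples of $\beta_1^2,\dots,\beta_r^2$ are absorbed by the terms $\lambda_ja_j\beta_j^2$. The multiple of $\beta_{r+1}^2$ is then at most $\lambda_{r+1}\beta_{r+1}^2$.

The terms $\lambda_jc_{j,z_i}(\alpha_i-\alpha_j)^2$ with $j\ge1$ are $O(D/t)$.

Finally, let $z$ be an ordinary point which contributes, and let $j$ be least with $c_{j,z}\ne0$. Its contribution is at least
$$\Bigl(\lambda_jc_{j,z}-2\sum_{l>j}\lambda_l|c_{l,z}|\Bigr)\bigl(\xi(z)-\alpha_j\bigr)^2-4D\sum_{l>j}\lambda_l|c_{l,z}|.$$
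The first bracket is positive for large $t$, and the last term is $O(D/t)$.

Adding these estimates gives $L(q^2)\ge\theta D-\lambda_{r+1}\beta_{r+1}^2$ for large $t$. ■

**Proof of Theorem 3.1** Homogenize $u_0$, $u_1$ and the $w_i$ to degree $e$.

(i) If $p_t$ were a boundary point, some functional $L\ne0$, non-negative on squares, would vanish at $p_t$. Then $L(u^2)=L(w_i^2)=0$. By the Cauchy–Schwarz inequality, $L$ would vanish on $uP_e$ and $IP_e$. This contradicts Lemmas 3.4 and 3.5(i).

(ii) Suppose $\epsilon>0$, and write $p_t=\sum_\nu q_\nu^2$ in the affine chart, with $q_0=\sqrt\epsilon$. The functional of Lemma 3.5(ii) vanishes at $p_t$, so
$$c\,\epsilon D(1)\le Ct^{-2^r}\sum_\nu\beta_{r+1}(q_\nu)^2.$$
Here $D(1)$ is a positive constant, because $u_0(z_0)\ne u_0(z_1)$. Since $\beta_{r+1}$ is a fixed functional on $P_e$,
$$\sum_\nu\beta_{r+1}(q_\nu)^2\le C\int_{[0,1]^2}p_t\le Ct^2.$$
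This gives (ii).

(iii) The common projective zeros of the $w_i$ are the points of $Y$. Indeed, $F$ and $G$ do not meet at infinity, and the points of $Z$ were excluded in the proof of Lemma 3.4. So $\sum w_i^2\ge c\|x\|^m$ outside a fixed neighbourhood of $Y$.

At small distance $\delta$ from a point of $Y$, Lemma 3.3 gives $\sum w_i^2\ge c(F^2+G^2)\ge c\delta^6$. Since $u_1$ vanishes on $Y$ and $u_0$ does not, there is $c_1>0$ such that $|u|\ge c_1$ when $\delta\le c_1/t$. These two bounds give (iii). ■

## 4 Consequences for Marshall's Criterion

**Corollary 4.1** *Let $n\ge3$, let $m\ge48$ be even, and put $r=\lfloor m/12\rfloor$. For all large integers $t$, the integer polynomial*
$$f=p_t(x_1,x_2,x_3)+x_4^m+\dots+x_n^m-x_3^{m-1}$$
*has height $O(t^2)$, its leading form is interior to $\Sigma_{m,n}$, and*
$$-Ct^{6(m-1)}\le f_*<0,\qquad-\infty<f_{\rm sos}\le-c\,t^{(2^r-2)(m-1)}.$$
*In particular, $E^\circ(m,n)\ge(m-1)(2^{r-1}-1)$.*

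**Proof** By Theorem 3.1(i), $f_m-\eta\sum x_i^m\in\Sigma$ for some $\eta>0$. So $f_m$ is interior by [9, Proposition 5.3], and $f_{\rm sos}\ne-\infty$ by [9, Proposition 5.1].

Let $\rho$ be the norm of $(x_1,x_2,x_3)$. Theorem 3.1(iii) gives
$$f\ge ct^{-6}\rho^m-\rho^{m-1}\ge-Ct^{6(m-1)}.$$
Also $f<0$ near the origin on the positive $x_3$-axis.

Suppose $f+\lambda\in\Sigma$, so that $\lambda>0$. Set $x_4=\dots=x_n=0$, homogenize with a new variable $x_0$, and substitute $x_0=\delta x_3$. This yields
$$p_t-(\delta-\lambda\delta^m)x_3^m\in\Sigma.$$
For $\delta=(2\lambda)^{-1/(m-1)}$, the bracket equals $\delta/2$. Theorem 3.1(ii) gives $\delta\le Ct^{2-2^r}$, which is the required bound on $\lambda$. ■

By Corollaries 1.3 and 4.1, three is the least number of variables in which an effective form of [9, Proposition 5.1], stated in terms of the height, needs an exponent exponential in the degree. There is no conflict with the accuracy observed by Parrilo and Sturmfels [11]. Their leading form is $\sum x_i^m$, for which Proposition 1.2 gives exponent at most $m$.

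The exact rates remain open. For fixed $n\ge2$ and large $m$, we have shown
$$c(n)\,m^{n-1}\le\log E(m,n)\le C(n)\,m^n\log m.$$
For $n\ge3$, our lower bound for $\log E^\circ(m,n)$ is linear in $m$ and does not improve as $n$ grows.
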